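# The Price of Not Knowing the Chain in Dispersed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Pedarsani and Avestimehr determined the capacity region of $J$ heterogeneous servers, each with limited outgoing bandwidth, that process jobs consisting of serial tasks. Their scheduler sees the whole chain of a job on arrival. We ask how much of this region survives if each task becomes known only when its parent finishes. The scheduler still knows the job statistics and may store intermediate results, and stability means rate stability. If each task may be executed only once, no positive fraction of the region can be guaranteed, even with two servers. If tasks may be re-executed, the best guaranteed fraction is $(1+o(1))/\ln J$ as $J\to\infty$, uniformly over chain lengths, service rates, data sizes and bandwidths. The policy follows the posterior distribution of a clairvoyant route, and recovers from wrong guesses through checkpoints whose total cost is of lower order.

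## I. Introduction

In dispersed computing, a job moves among servers that are good at different tasks, and each move uses scarce bandwidth. Yang, Pedarsani and Avestimehr [1] model jobs as chains, characterize the capacity region by a linear program, and give a Max-Weight policy. Both the program and the policy use the full type of a job from the moment it arrives.

Many pipelines, however, branch on their own results. A detector decides which classifier runs next, or a language model decides which tool to call. The scheduler must then place a task without knowing what follows. A large result may end up on a server that is poor at the next task and too poorly connected to pass the result on. The cheapest remedy may be to compute that result again elsewhere. This suggests two questions.

- How much capacity is lost when chains are revealed one task at a time?
- How much of the loss does re-execution recover?

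Let $\rho_J$ be the worst-case factor by which the region of [1] shrinks on $J$ servers, and let $\rho_J^{\rm once}$ be the same factor when re-execution is forbidden. The scheduler knows the possible chains and their arrival rates, stored results do not expire, and the goal is rate stability. Our contributions are as follows.

- We show that $\rho_J^{\rm once}=\infty$ for every $J\ge2$.
- We determine $\rho_J$ up to lower-order terms:
$$1+\tfrac12+\dots+\tfrac1J\ \le\ \rho_J\ \le\ \ln J+O\big((\ln J)^{8/9}\big).$$
- For a single job with arbitrary nonnegative execution costs and sender-dependent transmission costs, we obtain the same upper bound as a competitive ratio with no additive term, over any finite family of inputs.

The upper bound uses a particular feature of [1]: the cost of a transmission does not depend on the receiver. One stored result can therefore restart the computation on every server at the same cost.

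**Related Work:** Throughput-optimal scheduling of chains and DAGs has been studied for jobs whose structure is known on arrival [1]–[3]. The benefit of duplicating tasks under communication delays has been quantified for offline makespan [4].

If all outputs have the same size, our single-job problem without re-execution is essentially a metrical task system [5] on a weighted star. The randomized competitive ratio there is $O(\log J)$ (see [7]), and it is $(1+o(1))\ln J$ for equal weights [6]. These results do not cover task-dependent sizes, for which the loss without re-execution is unbounded.

Task-dependent sizes are covered by layered graph traversal, applied to the tree of cheapest routes. That problem charges for backtracking, and its randomized ratio at width $J$ is $\Theta(J^2)$ [8], [9]. Logarithmic ratios are known for disjoint paths and for the related problem of choosing among online algorithms [10], [11]. These correspond to networks without communication.

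Two ingredients below come from earlier work. The lower bound adapts the classical harmonic elimination argument (cf. [5], [10]). Following the posterior of an offline optimum, with an analysis by martingale inequalities, is a principle developed by Kesselheim, Molinaro, Patton and Singla [12], who use it to recover the known ratio for stars. Our "runner" is a variant of that principle. The new ingredient is the checkpoint construction, which handles arbitrary data sizes while keeping the leading constant equal to one.

**Notation.** We write $[J]=\{1,\dots,J\}$, $H_J=\sum_{j\le J}1/j$ and $x^+=\max(x,0)$. Vector inequalities are coordinatewise.

## II. System Model

### A. Computation Model

Tasks are the vertices of a finite rooted forest. A job type $m\in[M]$ is a path $v_{m,1},\dots,v_{m,K_m}$ that starts at a root, so different types may share a prefix. Task $v$ produces a result of size $c_v>0$.

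In each time slot, independently, at most one job arrives. It has type $m$ with probability $\lambda_m$, where $\sum_m\lambda_m\le1$. (In [1] each type has its own Bernoulli stream. Our convention prevents simultaneous arrivals from disclosing types.)

The first task of a job is revealed on arrival. When its $t$-th task is completed for the first time, either the next task is revealed or the job ends and departs.

### B. Network Model

There are $J\ge2$ servers. In one slot, a server can work on one execution and one transmission.

- Server $j$ can execute a revealed task $v$ if it holds the result of the parent task of the same job. The attempt succeeds with probability $\mu_{(v,j)}\in(0,1]$. As in [1], the first task can start on any server.
- Server $j$ can send a result that it has computed to one other server. For task $v$, the attempt succeeds with probability $b_j/c_v\in(0,1]$.

Attempts are independent of the past. Servers keep the results they compute or receive until the job departs.

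### C. Problem Formulation

Treat each type as a separate chain. The capacity region $\Lambda$ of [1, Proposition 1] consists of the vectors $\vec\lambda\ge0$ for which there are $p,q\ge0$ such that, with $y_{m,t,j}=\mu_{(v_{m,t},j)}\,p_{m,t,j}$,

$$
\begin{gathered}
\sum_{m,t}p_{m,t,j}\le1,\qquad \sum_{m,t}q_{m,t,j}\le1,\qquad \lambda_m\le\sum_j y_{m,t,j},\\
\frac{b_j\,q_{m,t,j}}{c_{v_{m,t}}}\ge y_{m,t,j}-y_{m,t+1,j}\qquad(t<K_m).
\end{gathered}\tag{1}
$$

**Definition 1.** The network is *rate stable* if the number of jobs present at slot $n$ is $o(n)$ almost surely.

**Definition 2.** A policy is *non-clairvoyant* if its decisions depend only on the system parameters (including the job types and $\vec\lambda$), the observed history, and its own randomness.

**Definition 3.** The *price of non-clairvoyance* $\rho_J$ is the infimum of the numbers $\rho\ge1$ with the following property. In every system with $J$ servers, every arrival vector with $\rho\vec\lambda\in\Lambda$ is made rate stable by some non-clairvoyant policy. The price $\rho_J^{\rm once}$ is defined in the same way, using only policies that complete each task of each job at most once.

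**Problem.** Determine $\rho_J$ and $\rho_J^{\rm once}$.

## III. Capacity Lost by Non-Clairvoyant Policies

We begin with one family of networks that gives both lower bounds.

**Theorem 1.** For every $J\ge2$, we have $\rho_J\ge H_J$ and $\rho_J^{\rm once}=\infty$.

*Proof.* Fix $T\ge1$ and $\theta\in(0,1)$. There is one job type for each permutation $\sigma$ of $[J]$, with arrival rate $\nu/J!$. Each chain has $J$ tasks.

The first task is common to all types and has rate $1/T$ on every server. For $t\in[J-1]$, task $t+1$ is the vertex labelled $(\sigma(1),\dots,\sigma(t))$. It has rate $\theta$ on the servers in its label and rate $1$ on the others. All transmissions have rate $\theta$.

A clairvoyant scheduler can run the whole job on server $\sigma(J)$. Hence the total rate $\nu^*=J/(T+J-1)$ is feasible in (1).

Suppose that a non-clairvoyant policy is rate stable at total rate $\nu$. Call an operation *slow* if it is a transmission, or an execution on a server in the task's label. By the strong law for martingales with bounded increments, the first $n$ slots contain at most $2J\theta n+o(n)$ completed slow operations and at most $Jn/T+o(n)$ completed first tasks.

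Consider the first completion of task $t\in[J-1]$ of a job, and let $U_t=[J]\setminus\{\sigma(1),\dots,\sigma(t-1)\}$. Let $j_t$ be the completing server, with ties broken by index. If that server is outside $U_t$, set $j_t=\min U_t$ instead. Call $t$ a *hit* if $\sigma(t)=j_t$.

Just before it is revealed, $\sigma(t)$ is uniform on $U_t$ given the history. So a hit has conditional probability $1/(J-t+1)$. By the same strong law and rate stability, the $\nu n+o(n)$ jobs that depart by slot $n$ have $(H_J-1)\nu n+o(n)$ hits in total.

Take a departed job with no completed slow operation. None of its results was transmitted, so every server that completed one of its tasks also completed its first task. These servers include $\sigma(t)$ for every hit $t$. They also include $\sigma(J)$, which must have run the last task. The first task of this job was therefore completed at least $1+\#\text{hits}$ times.

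For any other job, $1+\#\text{hits}\le J$. Summing over departed jobs gives
$$H_J\,\nu\le J/T+2J^2\theta .$$
If $\rho$ has the property in Definition 3, this holds for $\nu=\nu^*/\rho$. Letting $\theta\to0$ and then $T\to\infty$ yields $\rho\ge H_J$.

If re-execution is forbidden, every departed job with a hit at $t=1$ needs a slow operation. Thus $\nu/J\le2J\theta$. Since $\nu^*$ does not depend on $\theta$, no finite $\rho$ works. ∎

## IV. Queueing Network Model

In this section we reduce the upper bound to a problem about one job, and show how a solution of that problem is run on virtual queues.

### A. The Single-Job Problem

Draw one job from a known distribution on finitely many types, and let $N$ be its length. Let $\mathcal F_t$ be generated by its first $t$ tasks, padded with blanks after position $N$.

Executing task $t$ on server $j$ costs $a_{t,j}\ge0$. Each transmission of its result from server $j$ costs $s_{t,j}\ge0$. These costs are arbitrary $\mathcal F_t$-measurable quantities.

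A *strategy* works in steps $t=1,\dots,N$. In step $t$, knowing $\mathcal F_t$, it performs a sequence of operations that ends with the first execution of task $t$. An operation identical to one already performed is skipped, so there are finitely many deterministic strategies. A randomized strategy is a mixture of them.

A *route* assigns one server to each task. It pays for one execution of each task and for one transmission at each change of server. Let $W$ be the cost of a cheapest route of the job.

### B. From Strategies to Policies

**Proposition 1.** Let $\rho\ge1$. Suppose that every single-job problem on $J$ servers has a strategy of expected cost at most $\rho\,E[W]$. Then $\rho_J\le\rho$.

*Proof.* Let $\rho\vec\lambda\in\Lambda$ and $\nu=\sum_m\lambda_m>0$, and draw the type from $\vec\lambda/\nu$. There are $2J$ resources, namely the processor and the link of each server. The *load* of a job on a resource is the sum of the mean durations of its operations there.

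We first obtain random routes from a solution of (1) at $\rho\vec\lambda$. Fix a type $m$ with $\lambda_m>0$, and write $y_t=(y_{m,t,j})_j$. Successively choose vectors $x_t\ge0$, each with coordinate sum $\rho\lambda_m$, such that
$$x_1\le y_1,\qquad \min(x_t,y_{t+1})\le x_{t+1}\le y_{t+1}.$$
Give task $t$ the server distribution $x_t/(\rho\lambda_m)$, and couple consecutive tasks maximally. The resulting route transmits result $t$ from server $j$ with probability
$$\frac{(x_{t,j}-x_{t+1,j})^+}{\rho\lambda_m}\le\frac{(y_{t,j}-y_{t+1,j})^+}{\rho\lambda_m}.$$
By (1), its expected load on each resource, averaged over types, is at most $1/(\rho\nu)$.

Now give the processors and links arbitrary prices $\alpha_j,\beta_j\ge0$. If task $t$ is $v$, put $a_{t,j}=\alpha_j/\mu_{(v,j)}$ and $s_{t,j}=\beta_jc_v/b_j$. The routes above show that
$$\rho\,E[W]\le\nu^{-1}\sum_j(\alpha_j+\beta_j).$$
So for all prices, some strategy has expected cost at most the right-hand side. The expected load vectors of randomized strategies form a compact convex set. By the separating hyperplane theorem, one randomized strategy has expected load at most $1/\nu$ on every resource.

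Assign each arriving job an independent deterministic strategy from this mixture. Maintain one virtual queue for each deterministic strategy, each vertex $v$, and each operation that the strategy performs in the step belonging to $v$. Jobs visit these queues in order, and their moves depend only on revealed tasks.

The *nominal rate* of a queue is the arrival rate of the jobs that will visit it. In each slot, each resource independently selects one of its queues, or idles. A queue is selected with probability equal to its nominal rate times the mean duration of its operation. These probabilities sum to at most one on each resource. Every queue then receives service opportunities at its nominal rate.

The queueing network is acyclic, so we can argue by induction. If all queues upstream of a given queue have length $o(n)$, its cumulative arrivals $A(n)$ and service opportunities $S(n)$ grow at the same rate. Its length is at most
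$$1+\max_{n'\le n}\big[A(n)-A(n')-S(n)+S(n')\big]=o(n).$$
Hence the network is rate stable. ∎

## V. An Asymptotically Optimal Policy

We now solve the single-job problem. We will use the maximal inequality: a nonnegative supermartingale whose value at a stopping time is $x$ reaches level $b>0$, then or later, with conditional probability at most $x/b$.

Fix an integer $D\ge5$, and set
$$\varepsilon=\frac1D,\qquad \kappa=D^3,\qquad \gamma=1-3\varepsilon,\qquad \delta=\frac{\varepsilon}{J},\qquad L=\frac{1+\ln(1/\delta)}{1-4\varepsilon}.$$

### A. The Clairvoyant Route

Let $P(t,j)$ be a cheapest route for tasks $1,\dots,t$ that ends on server $j$. Compute these routes by dynamic programming with a fixed tie-breaking rule. Then $P(t,j)$ is $\mathcal F_t$-measurable, and each of its prefixes is again a route of this family.

Let $X=(X_1,\dots,X_N)$ be a cheapest route among the $P(N,j)$. It has cost $W$, and $(X_1,\dots,X_t)=P(t,X_t)$. Write $W=W_{\rm exec}+W_{\rm send}$ for its execution and transmission costs. Let $W(h,t]$ be what $X$ pays to execute tasks $h+1,\dots,t$ and to transmit their results.

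A *node* $z=(h,i)$ stands for result $h$ computed on server $i$. Its *position* is $h$ and its *toll* is $s(z)=s_{h,i}$. The input of the job is a node with position $0$ and toll $0$.

For $f<h$, let $d(f,z)$ be the least cost of computing $z$ by executing tasks $f+1,\dots,h$ once each, when result $f$ is delivered free of charge. Thus $z$ can be computed from any stored node $z'$ at position $f$ for at most $s(z')+d(f,z)$.

Let $z(t,j)$ be the last node of $P(t,j)$ that is not on server $j$, or the input if there is none. Let $h(t,j)<t$ be its position. Either $z(t+1,j)=z(t,j)$ or $h(t+1,j)=t$.

A *run* is a pair $r=(j,h)$. It is *alive* at step $t\le N$ if $h(t,j)=h$, and its *entry node* is then $z(r)=z(t,j)$. The steps at which it is alive form an interval, which starts at $h+1$ unless it is empty. Define
$$\mathcal E_t(r)=\{t\le N,\ X_t=j,\ h(t,j)=h\},\qquad \pi_t(r)=\Pr(\mathcal E_t(r)\mid\mathcal F_t).$$
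For $t\ge h+1$ these events decrease, so $\pi_t(r)$ is a supermartingale. At each step $t\le N$ exactly $J$ runs are alive, and their weights $\pi_t$ sum to one.

Finally, let $e_t=h(t,X_t)$ be the position from which $X$ entered its current server.

### B. Checkpoints

The strategy stores certain nodes, called *checkpoints*. One of them is the *base*, and its position $f$ is the *frontier*. Initially the base is the input.

Step $t$ begins with a *round* if $\Pr(e_t>f\mid\mathcal F_t)\ge2\varepsilon$. A round proceeds as follows.

1. Let $G$ be the largest integer with $\Pr(e_t\ge G\mid\mathcal F_t)\ge\varepsilon$. Note that $G>f$.
2. Let $R$ be the minimum of $d(f,z)+s(z)$ over the nodes $z=z(t,j)$ of position at least $G$. Let $f'$ be the position of a minimizer.
3. For each $\ell\in[\kappa]$, consider the nodes $z$ with position in $(f,f']$ such that
$$d(f,z)\le\kappa R,\qquad s(z)\le\ell R/\kappa.$$
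If there are any, compute one of largest position from the base and store it.
4. The node stored for $\ell=\kappa$ becomes the base. Because the minimizer in item 2 is a candidate, this node exists, has position $f'$, and has toll at most $R$.

Let round $i$ occur at step $t_i$, with values $G_i$ and $R_i$, and move the frontier from $f_{i-1}$ to $f_i$. Then $f_{i-1}<G_i\le f_i<t_i$. With $R_0=0$, the total cost of all rounds is at most
$$\sum_i\kappa\,(R_{i-1}+\kappa R_i)\le2\kappa^2\sum_iR_i.\tag{2}$$

Every node $z$ with position in $(f_{i-1},f_i]$ has a *gate* $\hat z$. This is a checkpoint of round $i$, with position at least that of $z$, such that
$$s(\hat z)\le s(z)+\frac{R_i+d(f_{i-1},z)}{\kappa}.\tag{3}$$
Indeed, if $s(z)\ge R_i$ or $d(f_{i-1},z)\ge\kappa R_i$, the new base will do. Otherwise $z$ is a candidate for $\ell=\lfloor\kappa s(z)/R_i\rfloor+1\le\kappa$, and the node stored for this $\ell$ will do. The gate of the input is the input itself.

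Call a run $(j,h)$ *open* at step $t$ if it is alive and $h$ is at most the frontier, taken after any round of that step. The entry node of an open run has a gate. Whether or not a round took place, the open runs have total weight at least $1-2\varepsilon$.

Call an open run *eligible* if $\pi_t(r)\ge\delta$. The eligible runs have total weight at least $1-2\varepsilon-J\delta=\gamma$.

### C. The Runner

The rest of step $t$ is carried out by a *runner*, which occupies an open run with distribution $\omega_t$. Start with $\omega_0\equiv0$, and first put
$$\omega_t^-(r)=\min\{\omega_{t-1}(r),\ \pi_t(r)/\varepsilon\}.$$
Then obtain $\omega_t$ by raising the values of eligible runs, in a fixed order, until the total is one. No value is raised beyond $\pi_t(r)/\gamma$. This is possible because the eligible runs have weight at least $\gamma$.

Write $I_t=\omega_t-\omega_t^-$, with $I_t=0$ for $t>N$. Since $\gamma>\varepsilon$, we always have $\omega_t(r)\le\pi_t(r)/\varepsilon$.

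Using independent coins, the runner stays in its run $r$ with probability $\omega_t^-(r)/\omega_{t-1}(r)$. Otherwise, and also at $t=1$, it enters a run chosen in proportion to $I_t$. Given the type of the job, it therefore occupies $r$ with probability $\omega_t(r)$ and enters $r$ with probability $I_t(r)$.

- If it stays in $r=(j,h)$, it executes task $t$ on server $j$.
- If it enters $r=(j,h)$, let $g$ be the position of the gate of $z(r)$, so that $h\le g<t$. The gate's result is sent to server $j$ if necessary, and tasks $g+1,\dots,t$ are executed there.

### D. Performance

**Theorem 2.** For every integer $D\ge5$ and every single-job problem, the strategy above has expected cost at most $\Gamma\,E[W]$, where
$$\Gamma=\frac{D+3}{D-4}\,\big(1+\ln(DJ)\big)+5D^8.$$
Consequently,
$$H_J\le\rho_J\le\ln J+O\big((\ln J)^{8/9}\big).$$

*Proof.* We use two lemmas, which are proved in Appendices A and B. The first controls the checkpoints, and the second controls the moves of the runner.

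**Lemma 1.** $E\big[\sum_iR_i\big]\le2\varepsilon^{-2}E[W]$.

**Lemma 2.** For every run $r=(j,h)$ and every stopping time $\tau\ge h+1$, on the event $\{\tau<\infty\}$,
$$E\Big[\sum_{t\ge\tau}I_t(r)\,\Big|\,\mathcal F_\tau\Big]\le L\,\pi_\tau(r).$$

*Checkpoints.* By (2) and Lemma 1, their expected cost is at most $4\kappa^2\varepsilon^{-2}E[W]=4D^8E[W]$.

*Executions by the runner.* While in run $r=(j,h)$, the runner executes only tasks $k>h$. It executes task $k$ either during step $k$ or on entering $r$ at a later step. By Lemma 2, the conditional expected number of these executions given $\mathcal F_k$ is at most
$$\omega_k(r)+L\pi_k(r)\le(D+L)\,\pi_k(r).$$
Moreover,
$$\sum_{h<k}\pi_k((j,h))=\Pr(k\le N,\ X_k=j\mid\mathcal F_k).$$
Multiplying by $a_{k,j}$ and summing over $k$ and $j$, the expected execution cost is at most $(D+L)E[W_{\rm exec}]$.

*Transmissions by the runner.* Entering a run with $h=0$ needs no transmission. For $r=(j,h)$ with $h>0$, let $\tau(r)$ be the first step at which $r$ is open.

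If $\tau(r)$ is finite, it equals $t_i$ for the round with $f_{i-1}<h\le f_i$, because $r$ is alive from step $h+1\le t_i$ until it dies. The gate of $r$ is known at that step. By Lemma 2, the expected transmission cost is at most
$$L\,E\Big[\sum_{r:\ h>0,\ \tau(r)<\infty}s\big(\hat z(r)\big)\,\mathbf 1_{\mathcal E_{\tau(r)}(r)}\Big].\tag{4}$$

Each round $i$ contributes at most one nonzero term, namely that of the run containing $X$ at step $t_i$. For this run, $X$ itself pays the toll $s(z(r))$ at a position in $(f_{i-1},f_i]$, and
$$d(f_{i-1},z(r))\le W(f_{i-1},f_i].$$
These intervals are disjoint. By (3), the sum in (4) is therefore at most
$$W_{\rm send}+\kappa^{-1}\Big(W+\sum_iR_i\Big).$$
By Lemma 1 and $(1+2D^2)/D^3\le3/D$, the quantity (4) is at most $L\,E[W_{\rm send}]+(3L/D)E[W]$.

Adding the three parts gives the factor
$$4D^8+D+L\,(1+3/D)\le\Gamma.$$
Finally, take $D=4+\lceil(\ln J)^{1/9}\rceil$ and apply Proposition 1 and Theorem 1. ∎

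**Remark 1.** Theorem 2 holds for every distribution on a given finite family of jobs. Apply the minimax theorem to the finite game with payoff $\text{cost}-\Gamma W$. It yields one randomized strategy whose expected cost is at most $\Gamma W$ on each job of the family.

**Remark 2.** The lower-order term in $\Gamma$ is large, and for small networks the bound $\rho_J\le J$ is better. To prove it, choose in step $t$ a server $j$ with $\Pr(X_t=j\mid\mathcal F_t)\ge1/J$, and perform the missing operations of $P(t,j)$. An execution or transmission $o$ concerning task $k$ is performed only if the martingale $\Pr(o\in X\mid\mathcal F_t)$, $t\ge k$, reaches $1/J$. Given $\mathcal F_k$, this has probability at most $J\Pr(o\in X\mid\mathcal F_k)$. So the expected cost is at most $J\,E[W]$, and Proposition 1 applies.

## VI. Conclusion

We have measured the worst-case value of seeing the chain in advance in the network of [1]. Without re-execution, hiding the chain can destroy almost all of the capacity. With re-execution and stored results, the worst-case loss is a factor of $(1+o(1))\ln J$.

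Our policy is designed from the arrival rates, and we have proved rate stability only. Delay and storage guarantees remain open. So do the second-order term of $\rho_J$ and the corresponding price when bandwidth also depends on the receiver, in which case a checkpoint no longer serves all servers at one cost.

## Appendix A: Proof of Lemma 1

All sums run over the rounds that occur. The steps $t_i$ are stopping times, and $G_i,R_i,f_i$ are $\mathcal F_{t_i}$-measurable. For round $i$, define
$$A_i=\{e_{t_i}\ge G_i\},\qquad B_i=\{f_{i-1}<e_{t_i}\le f_i\}.$$

Both events have conditional probability at least $\varepsilon$ given $\mathcal F_{t_i}$. For $A_i$ this is the definition of $G_i$. For $B_i$, the event $e_{t_i}>f_{i-1}$ has conditional probability at least $2\varepsilon$, while $e_{t_i}>f_i\ge G_i$ has conditional probability less than $\varepsilon$.

On $A_i$, the node $z(t_i,X_{t_i})$ takes part in the minimum that defines $R_i$. The route $X$ computes this node and pays its toll. Hence
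$$R_i\le W(f_{i-1},t_i]\qquad\text{on }A_i.\tag{5}$$
The intervals in (5) may overlap, so we cannot simply add these inequalities.

**Step 1: The expected overlap is bounded.** Let $O_i$ be the number of rounds $k\ge i$ with $f_{k-1}<t_i$. All but at most one of these rounds satisfy $f_k<t_i$.

Suppose that $k\ge i$, that $f_k<t_i$, and that $B_k$ holds. Then $e_{t_k}<t_i\le t_k$, so $X$ is in the same run at steps $t_i$ and $t_k$. Therefore
$$e_{t_i}=e_{t_k}\in(f_{k-1},f_k].$$
This can hold for at most one $k$.

The event that round $k$ occurs with $f_k<t_i$ is $\mathcal F_{t_k}$-measurable. It follows that
$$1\ \ge\ E\Big[\sum_{k\ge i}\mathbf 1_{\{f_k<t_i\}}\mathbf 1_{B_k}\,\Big|\,\mathcal F_{t_i}\Big]\ \ge\ \varepsilon\,\big(E[O_i\mid\mathcal F_{t_i}]-1\big).$$
Thus $E[O_i\mid\mathcal F_{t_i}]\le2/\varepsilon$.

**Step 2: Only the new part of each cost is counted.** Define recursively
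$$\Delta_k=\Big(R_k-\sum_{i<k:\ t_i>f_{k-1}}\Delta_i\Big)^+.$$
Then $\Delta_k$ is $\mathcal F_{t_k}$-measurable, and
$$R_k\le\sum_{i\le k:\ t_i>f_{k-1}}\Delta_i,\qquad\text{with equality if }\Delta_k>0.\tag{6}$$
Summing (6) over $k$ and using Step 1,
$$E\Big[\sum_kR_k\Big]\le E\Big[\sum_i\Delta_iO_i\Big]\le\frac2\varepsilon\,E\Big[\sum_i\Delta_i\Big].\tag{7}$$

**Step 3: The route $X$ pays for the new parts.** We claim that, for every job,
$$\sum_k\Delta_k\mathbf 1_{A_k}\le W.\tag{8}$$
Take the last round $k$ for which $A_k$ holds and $\Delta_k>0$. By (5) and the equality case of (6), the rounds $i\le k$ with $t_i>f_{k-1}$ have total $\Delta$ equal to $R_k\le W(f_{k-1},t_k]$.

Every remaining nonzero term of (8) has $t_i\le f_{k-1}$. Repeat the argument on those rounds. The intervals charged in this way are disjoint, which proves (8).

Taking expectations in (8) gives $\varepsilon\,E[\sum_k\Delta_k]\le E[W]$. Together with (7), this proves the lemma. ∎

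## Appendix B: Proof of Lemma 2

We drop $r$ from the notation. For $u\in(0,1)$, call step $t$ a *filling* of level $u$ if $\omega_t^-\le u<\omega_t$. Let $C(u)$ be the number of fillings at steps $t\ge\tau$. Then
$$\sum_{t\ge\tau}I_t=\int_0^1C(u)\,du.$$

At a filling the run is eligible and $u<\omega_t\le\pi_t/\gamma$. Hence
$$\pi_t\ge b(u):=\max(\delta,\gamma u).$$
By the maximal inequality, $\Pr(C(u)\ge1\mid\mathcal F_\tau)\le\pi_\tau/b(u)$.

After a filling, let $t'$ be the first later step with $\omega_{t'}^-\le u$. No further filling occurs before $t'$. Since $\omega_{t'-1}>u$, we must have $\pi_{t'}\le\varepsilon u$. Applying the maximal inequality from $t'$, another filling has conditional probability at most
$$\varepsilon u/b(u)\le\varepsilon/\gamma.$$

Summing the geometric series,
$$E[C(u)\mid\mathcal F_\tau]\le\frac{\pi_\tau}{b(u)}\cdot\frac{\gamma}{\gamma-\varepsilon}.$$
Finally,
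$$\int_0^1\frac{\gamma\,du}{\max(\delta,\gamma u)}\le\int_0^1\frac{dw}{\max(\delta,w)}=1+\ln\frac1\delta .$$
Since $\gamma-\varepsilon=1-4\varepsilon$, the lemma follows. ∎
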